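# Adaptive simulated annealing on a denumerable space can need exponentially many samples

Claude

*Autonomous unpublished manuscript*

**Abstract**

The adaptive simulated annealing algorithm of Gong, Liu and Qian uses the mean of the first $K(n)$ observations as its energy at step $n$. We find the critical growth rate of $K(n)$ on denumerable state spaces, for reversible positive recurrent proposals, inverse temperatures $O(\log n)$ and observations of uniformly bounded variance. The critical value of $\limsup K(n)^{1/n}$ is $e^{W(1/e)/2}=1.149\ldots$, where $W$ is Lambert's function. Below this value the algorithm can fail on an objective with a single local minimum. Above it, if $K$ is superpolynomial, the algorithm converges whenever noiseless annealing does. We also treat proposals whose holding probabilities are bounded below. On $N$ states, for $K(n)=\lceil n^a\rceil$ with $a>1$, slow logarithmic cooling and uniform bounds on the other parameters, the worst-case number of observations needed has order $\sqrt N$. On denumerable spaces, discarding a slowly growing number of the oldest observations makes $K(n)=n^2$ sufficient.

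*MSC:* 60J10; 65C05; 90C15

*Keywords:* Simulated annealing; Adaptive algorithm; Sample size; Denumerable state space; Controlled random walk

## 1. Introduction

Many problems of learning and clustering ask for a minimum of an expectation $U(x)=\mathbb E g(x,\xi)$ when only a sample $\xi_1,\xi_2,\ldots$ is available. A natural method is to run a search algorithm on the sample mean and to enlarge the sample as the search proceeds. The states visited then depend on the same observations that are used to judge them. We measure the cost of this dependence for the algorithm of Gong et al. (2001).

A *problem* consists of the following data.

1. A finite or denumerable set $\mathbf X$ and an initial state $x_0$.
2. A strictly positive probability $\mu_0$ on $\mathbf X$ and an irreducible transition matrix $q_0$ with $\mu_0(x)q_0(x,y)=\mu_0(y)q_0(y,x)$.
3. Independent, identically distributed (i.i.d.) random functions $U_1,U_2,\ldots$ on $\mathbf X$, called the observations, whose mean $U$ is bounded below.

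The values of one observation at different states may be dependent, as they are when $U_k(x)=g(x,\xi_k)$. Write
$$\zeta_k=U_k-U,\qquad \sigma_p=\sup_x\big(\mathbb E|\zeta_1(x)|^p\big)^{1/p},\qquad S_k=\frac1k\sum_{j=1}^kU_j .$$

A *schedule* is a pair of deterministic nondecreasing sequences $\beta_n\ge0$ and $K(n)\in\{1,2,\ldots\}$, both tending to infinity, with $\beta_n=O(\log n)$. The adaptive algorithm starts at $Y_0=x_0$. At step $n$ it draws a proposal $Y_n'$ from $q_0(Y_{n-1},\cdot)$ and an independent standard exponential variable $E_n$. It sets $Y_n=Y_n'$ if
$$\beta_n\big(S_{K(n)}(Y_n')-S_{K(n)}(Y_{n-1})\big)\le E_n, \tag{1.1}$$
and $Y_n=Y_{n-1}$ otherwise. The probability $\mathbb P$ refers to both the observations and the moves. We say that the algorithm *converges* if
$$\mathbb P\{U(Y_n)>\inf U+\delta\}\to0\quad\text{for every }\delta>0. \tag{1.2}$$

Gong et al. (2001) proved convergence for finite $\mathbf X$ and $\sigma_2<\infty$. They assume $\beta_n-\beta_{n-1}\le1/(cn)$, where $c$ exceeds the constant $m$ of Holley and Stroock (1988). They also assume that, for some $\eta\in(m/c,1)$,
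$$\frac{K(n)-K(n-1)}{K(n)}=O(n^{-\eta}),\qquad\sum_n\frac{n^\eta}{K(n)}<\infty . \tag{1.3}$$
They suggest $K(n)=n^2$, ask for the best choice of $K$, and express the hope that a suitably modified algorithm will work on denumerable spaces.

Annealing with fresh noise at each step on a finite space was studied by Gelfand and Mitter (1989), Gutjahr and Pflug (1996) and Bouttier and Gavra (2019). Polynomial sample sizes suffice in all three papers. For accumulated estimates on finite spaces, see also Fox and Heine (1995) and Shah (2020). Andradóttir (2006) obtains convergence of random search on denumerable spaces through a suitable choice of the reported solution.

The reuse of a sample is also the subject of adaptive data analysis. There, $n$ adaptively chosen bounded queries can require order $\sqrt n$ observations (Steinke and Ullman, 2015). A randomized median attains about this order even for heavy tails (Feldman and Steinke, 2017). For the plain mean in (1.1), one can count the $2^n$ patterns of acceptance and rejection, as in the description length argument of Dwork et al. (2015). Chebyshev's inequality then shows that the estimates used at step $n$ are accurate if $K(n)/2^n\to\infty$. We show that exponential growth is in fact needed, and that the correct base is smaller than 2. We know of no earlier superpolynomial lower bound on $K$.

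The *exact algorithm* is (1.1) with $U$ in place of $S_{K(n)}$. Let $P_{t,x}$ be the law of its path from time $t$ on, started at $x$. We say that it converges if (1.2) holds under every $P_{t,x}$. With $\|\cdot\|$ denoting total variation distance, put
$$d(t)=\Big\|\mathbb P\{(Y_n)_{n\ge t}\in\cdot\}-\sum_x\mathbb P\{Y_t=x\}P_{t,x}\Big\| .$$
If $d(t)\to0$ and the exact algorithm converges, then the adaptive algorithm converges, by dominated convergence.

The spectral gap of the exact algorithm at inverse temperature $\beta$ is
$$\lambda_\beta=\inf_f\frac{\frac12\sum_{x,y}\mu_0(x)q_0(x,y)e^{-\beta(U(x)\vee U(y))}(f(x)-f(y))^2}{\min_{z\in\mathbb R}\sum_x\mu_0(x)e^{-\beta U(x)}(f(x)-z)^2}, \tag{1.4}$$
where $f$ runs over bounded nonconstant functions. Call a problem *simple* if it has the following properties:

- The graph of $q_0$ has bounded degree, and $U$ is bounded.
- The initial state is the unique minimum of $U$, and every other state has a neighbour with smaller $U$.
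- We have $\inf_{\beta\ge0}\lambda_\beta>0$, and the exact algorithm converges for every schedule.

Finally, let
$$\kappa=\max_{t\ge0}\frac{t}{1+e^t}=0.27846\ldots .$$
Differentiation gives $\kappa e^\kappa=1/e$, that is, $\kappa=W(1/e)$.

**Main Theorem.** *Let $2\le p<\infty$, fix a schedule, and put $\gamma=\limsup_n n^{-1}\log K(n)$.*

(1) *If $\gamma<\kappa/p$, there is a simple problem on a denumerable space, with $\sigma_p$ as small as we please, such that*
$$\mathbb P\{U(Y_n)\to\sup U\}>0 .$$

(2) *If $K(n+1)/K(n)\to1$, then for every $\varepsilon>0$ there is a simple problem on a denumerable space, with $\sigma_p<\infty$ and $\inf_xq_0(x,x)>0$, such that*
$$\mathbb P\{U(Y_n)\to\sup U\}\ge1-\varepsilon .$$

(3) *If $\gamma>\kappa/p$ and $\log K(n)/\log n\to\infty$, then $d(t)\to0$ for every problem with $\sigma_p<\infty$. This holds uniformly over any family of problems on which $\sigma_p$ and $1/\mu_0(x_0)$ are bounded.*

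**Remark 1.1.** For bounded variance the critical growth is $e^{\kappa n/2}=(1.149\ldots)^n$. Part (2) applies to every $K$ satisfying (1.3) and to every $p$. Thus no schedule admitted by Gong et al. works in general on denumerable spaces, whatever fixed number of moments is assumed.

**Remark 1.2.** In our examples each $U_k(x)$ takes finitely many values, but the function $U_k$ can be unbounded below. This alone does not cause failure, since by part (3) the same problems are solved when $K$ grows fast enough. The proofs of (1) and (2) also work when $U$ is the graph distance from $x_0$, so coercivity of $U$ does not help.

The same mechanism limits the theorem on finite spaces. With $N$ states, the union bound in the proof of Gong et al. calls for order $N$ observations. To isolate the effect of $N$ we keep the other parameters under control. For $B\ge1$ and $m\ge0$, let $\mathscr C(N,B,m)$ be the class of problems with at most $N$ states such that, for all $x$ and all $\beta\ge0$,
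$$0\le U\le1,\qquad \sigma_2\le B,\qquad q_0(x,x)\ge1/B,$$
$$\mu_0(x)\ge N^{-B},\qquad \mu_0\{U=\min U\}\ge1/B,\qquad \lambda_\beta\ge B^{-1}e^{-m\beta}.$$

**Theorem 1.1.** *Let $c>m\ge0$, $a>1$, $\beta_n=c^{-1}\log(n+1)$ and $K(n)=\lceil n^a\rceil$.*

(1) *For all $B\ge1$ and $\delta,\varepsilon>0$ there is an $M$, independent of $N$, such that every problem in $\mathscr C(N,B,m)$ satisfies*
$$\mathbb P\{U(Y_n)>\min U+\delta\}\le\varepsilon\quad\text{whenever }K(n)\ge M\sqrt N .$$

(2) *For every $\varepsilon>0$ there is a $B$ such that, for all large $N$, some problem in $\mathscr C(N,B,0)$ has the following property. With probability at least $1-\varepsilon$,*
$$U(Y_n)=\max U\ge\min U+\tfrac12\quad\text{for all }n\ge B\log N\text{ with }K(n)\le\sqrt N/B .$$

The failure comes from keeping the earliest observations for ever, and this suggests a modification. Consider the condition
$$\sum_n\frac{\beta_n}{\sqrt{K(n)}}<\infty,\qquad\text{or}\qquad \Big(\inf_xq_0(x,x)\ge h>0\ \text{ and }\ \sum_n\frac{\beta_n^2}{K(n)}<\infty\Big). \tag{1.5}$$
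The first alternative is essentially the sample size used by Gutjahr and Pflug (1996) for fresh noise. The series in the second alternative converges for every $K$ satisfying (1.3).

**Theorem 1.2.** *Assume $\sigma_2<\infty$ and (1.5). Let $J(n)$ be integers with $0\le J(n)\le K(n)/2$ and $J(n)\to\infty$, however slowly. Replace $S_{K(n)}$ in (1.1) by the mean of the $U_j$ with $J(n)<j\le K(n)$. Then $d(t)\to0$.*

The constant $\kappa$ has the following meaning. A process which can only accept or reject reversible proposals needs about $\kappa^{-1}\log(1/\theta)$ steps to reach a set of measure $\theta$, and this speed can be approached. On such a set an observation with bounded $p$th moments can have size $\theta^{-1/p}$. One observation can therefore lead the chain to states where its size is about $e^{\kappa n/p}$ at time $n$, while its weight in the mean is $1/K(n)$.

## 2. Proof of the Main Theorem

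Lemmas 2.1–2.3 give part (3), and Lemmas 2.4–2.6 give the examples. We begin with the bound on speed. Related controlled walks were studied by Azar et al. (1996) and Georgakopoulos et al. (2022). Our argument is a nonlinear version of the fact that the numerical radius of an operator bounds its spectral radius.

**Lemma 2.1.** *Let $Z_0=x_0$ and $Z_n\in\{Z_{n-1},Z_n'\}$, where the conditional law of $Z_n'$ given the past is $q_0(Z_{n-1},\cdot)$. The rule of acceptance is arbitrary. Then, for $F\subset\mathbf X$ and $s\ge2$,*
$$\mathbb P\{Z_n\in F\}\le3\left(e^{(\kappa+3/s)n}\,\frac{\mu_0(F)}{\mu_0(x_0)}\right)^{1/s}.$$

**Proof.** For bounded $f\ge0$ let
$$Tf(x)=\sum_yq_0(x,y)\,\big(f(x)\vee f(y)\big).$$
The operator $T$ is monotone and positively homogeneous, and $\mathbb Ef(Z_n)\le\mathbb E\,Tf(Z_{n-1})$. Hence $\mathbb P\{Z_n\in F\}\le T^n1_F(x_0)$.

Put $c_s=\kappa/s+2/s^2$. Since $e^z-1\le z+z^2e^z/2$ for $z\ge0$, we have, for $t\ge0$,
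$$\frac{e^{t/s}-1}{1+e^t}\le\frac\kappa s+\frac{t^2e^{-t/2}}{2s^2}\le c_s .$$
Taking $v=ue^{t/s}$ shows that $u^{s-1}(v-u)\le c_s(u^s+v^s)$ for $0\le u\le v$. Consequently
$$\mu_0\big(f^{s-1}(Tf-f)\big)\le c_s\sum_{x,y:\,f(x)<f(y)}\mu_0(x)q_0(x,y)\big(f(x)^s+f(y)^s\big)\le c_s\,\mu_0(f^s). \tag{2.1}$$
The last inequality uses reversibility and the fact that each unordered pair occurs at most once.

Let $z=\exp(c_s+s^{-2})$ and $f=\sup_{j\ge0}z^{-j}T^j1_F$. Then $0\le f\le1$ and $f\le1_F+z^{-1}Tf$. Multiplying by $f^{s-1}$ and using (2.1), we get
$$\mu_0(f^s)\le\mu_0(F)+e^{-1/s^2}\mu_0(f^s).$$
Thus $\mu_0(x_0)f(x_0)^s\le\mu_0(f^s)\le2s^2\mu_0(F)$. The lemma follows because $T^n1_F\le z^nf$ and $(2s^2)^{1/s}\le3$. $\square$

The second bound in the next lemma is a Hellinger estimate of the kind proved by Kabanov et al. (1986). We include its short proof.

**Lemma 2.2.** *Let $P$ and $\tilde P$ be the laws of two chains of the form (1.1), started from the same state at time $t$, with deterministic energies $V_n$ and $\tilde V_n$. Let $Z_n$ and $Z_n'$ be the states and proposals of the first chain, and put*
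$$R_n=\beta_n\big|(\tilde V_n-V_n)(Z_n')-(\tilde V_n-V_n)(Z_{n-1})\big| .$$
*Then $\|P-\tilde P\|\le\sum_{n>t}\mathbb ER_n$. If $q_0(x,x)\ge h>0$ for all $x$, then also*
$$\|P-\tilde P\|\le4\Big(h^{-1}\sum_{n>t}\mathbb ER_n^2\Big)^{1/3}.$$

**Proof.** Use the same proposals and exponential variables until the chains separate. Separation at step $n$ requires $E_n$ to fall in an interval of length $R_n$. This proves the first bound.

For the second, let $q_n,\tilde q_n$ be the transition matrices, and put
$$H_n(x)=\frac12\sum_y\Big(\sqrt{q_n(x,y)}-\sqrt{\tilde q_n(x,y)}\Big)^2 .$$
Let $\bar R$ be the mean of $R_n^2$ when the proposal is drawn from $q_0(x,\cdot)$. The function $z\mapsto e^{-z^+/2}$ is $\frac12$-Lipschitz, so the terms with $y\ne x$ sum to at most $\bar R/4$. The diagonal entries are at least $h$ and differ by at most $\bar R^{1/2}$, so the term $y=x$ is at most $\bar R/(4h)$. Hence $H_n(x)\le\bar R/(4h)$. The path functional $H=\sum_{n>t}H_n(Z_{n-1})$ therefore has $P$-mean at most $\Sigma/4$, where $\Sigma=h^{-1}\sum_{n>t}\mathbb ER_n^2$. We may assume $0<\Sigma<1$.

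Let $u=\Sigma^{2/3}$. Define a third law $\hat P$ which uses $\tilde q_n$ at step $n$ if $\sum_{t<j\le n}H_j(Z_{j-1})\le u$, and uses $q_n$ otherwise. On any finite horizon consider the affinity $\sum\sqrt{P\hat P}$, summed over paths. Normalizing the geometric mean of the two kernels at each step expresses it as an average of products $\prod(1-H_j(Z_{j-1}))$, taken over the steps at which $\tilde q_j$ is used. Each product is at least $1-u$. It follows that $\|P-\hat P\|\le\sqrt{2u}$.

The laws $\hat P$ and $\tilde P$ agree on $\{H\le u\}$. Therefore
$$\|P-\tilde P\|\le\sqrt{2u}+\hat P\{H>u\}\le2\sqrt{2u}+\frac{\Sigma}{4u}\le4\Sigma^{1/3}.\qquad\square$$

We next show that only the errors of the first few observations matter. We allow any integers $0\le J(n)\le K(n)/2$ as in Theorem 1.2, the original algorithm being the case $J=0$. Let $Y^k$ be the chain started at $x_0$ with energies
$$V_n^k=U+\frac1{K(n)-J(n)}\sum_{J(n)<j\le k\wedge K(n)}\zeta_j .$$
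Define $d^k(t)$ for $Y^k$ as $d(t)$ was defined for $Y$.

**Lemma 2.3.** *Assume $\sigma_2<\infty$ and (1.5). Then the laws of the paths $Y$ and $Y^k$ are at distance at most $\varepsilon_k$, where $\varepsilon_k\to0$. The numbers $\varepsilon_k$ depend only on the schedule, an upper bound for $\sigma_2$ and, under the second alternative, $h$. In particular $d(t)\le d^k(t)+2\varepsilon_k$.*

**Proof.** Apply Lemma 2.2 conditionally on the observations, with $Y^k$ as the first chain. If $K(n)\le k$, then $R_n=0$. Otherwise the difference of the energies involves only the $\zeta_j$ with $j>k$. These are centred and independent of $Y^k$ and its proposals. Averaging over the observations gives
$$\mathbb ER_n^2\le\frac{4\sigma_2^2\beta_n^2}{K(n)-J(n)}\le\frac{8\sigma_2^2\beta_n^2}{K(n)} .$$
The claim follows from Jensen's inequality and (1.5). $\square$

We turn to the examples. An *alphabet* consists of a finite group $\Gamma$ with $b$ elements, a probability $\nu$ on $\Gamma$ invariant under inversion, a bijection $r:\Gamma\to\{1,\ldots,b\}$ called the rank, and a set $\Gamma^*$ formed by the $\theta b$ letters of highest rank. We require
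$$\Lambda:=\theta^{-1/p}\ge2 .$$
Start from a uniform letter $g$. Repeatedly draw $g'$ from $\nu$, and replace $g$ by $g'g$ if this raises the rank. Let $\tau$ be the mean number of draws needed to reach $\Gamma^*$. We also require $\tau<\infty$.

An example is the *cyclic alphabet*, in which $\Gamma$ is cyclic of order $b\ge2^p$, the law $\nu$ is uniform, and $\Gamma^*$ is a single letter. To reach the constant $\kappa$ we need a better one. The passage to permutations below is the device that represents regular graphs as Schreier graphs (cf. Gross, 1977).

**Lemma 2.4.** *For every $0<\kappa'<\kappa$ there are alphabets with $\theta$ arbitrarily small and $\tau\le\log(1/\theta)/\kappa'$.*

**Proof.** By the definition of $\kappa$, there are positive integers $u<v$ such that $\rho=u/v$ satisfies
$$\frac{\rho}{1+\rho}\log\frac1\rho\ge\kappa' .$$
Let $I$ be the disjoint union of sets $I_0,\ldots,I_R$ with $|I_j|=u^jv^{R-j}$. For $z\in I_j$ and $z'\in I_{j+1}$ put
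$$\Pi(z,z')=\Pi(z',z)=\frac{\rho}{(1+\rho)|I_{j+1}|}.$$
The total weight from a point to the next layer is $\rho/(1+\rho)$, and to the previous layer it is $1/(1+\rho)$, when these layers exist. Adding diagonal entries therefore makes $\Pi$ a symmetric stochastic matrix.

Let $\Gamma$ be the group of permutations of $I$. By Birkhoff's theorem, a doubly stochastic matrix is a convex combination of permutation matrices. So there is a law $\nu$ on $\Gamma$ with $\nu\{g:gz=z'\}=\Pi(z,z')$. As $\Pi$ is symmetric, we may average $\nu$ with its image under inversion.

Fix $z_0\in I$, and say that $g$ has height $j$ if $gz_0\in I_j$. Choose the rank so that greater height implies greater rank, and let $\Gamma^*$ be the set of letters of height $R$. Then $\theta=|I_R|/|I|\le\rho^R$. During the search the height never falls. Until it equals $R$, it rises at each draw with probability $\rho/(1+\rho)$. Hence
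$$\tau\le R(1+\rho)/\rho\le\log(1/\theta)/\kappa' .$$
It remains to take $R$ large. $\square$

Given an alphabet and $0<w\le1/6$, let $\mathbf X$ be the set of finite words over $\Gamma$. Write $|x|$ for the length of $x$, and let $x_0$ be the empty word $o$. The proposals are produced by i.i.d. instructions:

- with probability $w$, append a uniform letter;
- with probability $2w$, delete the last letter;
- with probability $1-3w$, multiply the last letter on the left by a draw from $\nu$.

An impossible instruction leaves the word unchanged. The matrix $q_0$ is irreducible, has bounded degree, and is reversible for $\mu_0(x)\propto(2b)^{-|x|}$. Note that $\mu_0(o)\ge1/2$. Put
$$U(x)=\frac{|x|}{|x|+1}.$$
The same definitions apply to the set $\mathbf X_L$ of words of length at most $L$.

**Lemma 2.5.** *On $\mathbf X$ and on each $\mathbf X_L$ we have $\lambda_\beta\ge w/6$ for all $\beta\ge0$. Moreover $P_{t,x}\{Y_n=o\}\to1$ for all $t,x$ and every schedule. Thus these problems are simple.*

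**Proof.** Let $\mu$ be the probability proportional to $\mu_0e^{-\beta U}$. For $x\ne o$ let $\nabla f(x)=f(x)-f(\bar x)$, where $\bar x$ is $x$ without its last letter. By the Cauchy–Schwarz inequality,
$$(f(y)-f(o))^2\le\frac1{1-2^{-1/2}}\sum_x2^{(|y|-|x|)/2}\,\nabla f(x)^2,$$
where $x$ runs over the nonempty prefixes of $y$. The extensions of $x$ by $j$ letters have total mass at most $2^{-j}\mu(x)$. Since $(1-2^{-1/2})^{-2}<12$, we get
$$\operatorname{Var}_\mu f\le12\sum_{x\ne o}\mu(x)\nabla f(x)^2 .$$
Deletions are always accepted, so the Dirichlet form is at least $2w\sum_{x\ne o}\mu(x)\nabla f(x)^2$. This proves the first claim.

Let $\psi(o)=0$ and $\psi(x)=2^{|x|/2}$ otherwise. Away from $o$ the length falls with probability $2w$ and rises with probability at most $w$. At $o$ it rises with probability $we^{-\beta_n/2}$. As $3-2\sqrt2>1/6$, the exact algorithm satisfies
$$\mathbb E\psi(Y_n)\le(1-w/6)\,\mathbb E\psi(Y_{n-1})+e^{-\beta_n/2}.$$
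Hence $\mathbb E\psi(Y_n)\to0$. $\square$

Call a word *good* if all its letters, except possibly the last, lie in $\Gamma^*$. Define $G(o)=1$,
$$G(g_1\cdots g_l)=\Lambda^l\big(1+r(g_l)/b\big)\quad\text{for good words with }l\ge1,$$
and $G=0$ on all other words. Since $\Lambda\ge2$, inspection of the three kinds of move gives
$$|G(y)-G(x)|\ge\Lambda^{|x|}/b\quad\text{if $x$ is good, $y\ne x$ and }q_0(x,y)>0. \tag{2.2}$$

The *greedy walk* accepts a proposal exactly when it increases $G$. Started at a good word, it stays among good words and never deletes. After appending a letter, it improves that letter until it lies in $\Gamma^*$, and then accepts the next instruction to append. The times between successive increases of length are therefore i.i.d., with mean
$$\bar\tau=\frac{\tau}{1-3w}+\frac1w .$$
Let $\ell_j$ be its length after $j$ steps from $o$. By the strong law of large numbers, almost surely
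$$\frac{\ell_j}{j}\to\frac1{\bar\tau},\qquad\frac1j\log\Lambda^{\ell_j}\to\gamma^*:=\frac{\log(1/\theta)}{p\,\bar\tau}. \tag{2.3}$$
If the walk starts at a word of $l$ letters, all in $\Gamma^*$, its length process has the law of $(l+\ell_j)_{j\ge0}$.

We now hide $G$ in the observations. Let $\xi=(h_1,h_2,\ldots)$ be a sequence of independent uniform letters. For $x=g_1\cdots g_l$, let $x\xi$ be the word with letters $g_1h_1,\ldots,g_lh_l$. The bijection $x\mapsto x\xi$ preserves $q_0$, because left and right multiplications commute. For fixed $x$, the word $x\xi$ is uniform among words of length $l$. For $l\ge1$ this gives
$$\mathbb E\,G(x\xi)^p\le2^p\Lambda^{pl}\theta^{l-1}=(2\Lambda)^p, \tag{2.4}$$
and the bound $(2\Lambda)^p$ also holds at $o$.

Take $A>0$ and $0<\pi\le1/2$. Let $\xi_k$ be independent copies of $\xi$. Independently, let $\phi_k$ be i.i.d., equal to $1$ with probability $\pi$, to $-1/\pi$ with probability $\pi^2$, and to $0$ otherwise. Then $\mathbb E\phi_k=0$ and $\mathbb E|\phi_k|=2\pi$. The observations are
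$$U_k(x)=U(x)-A\,\phi_k\,G(x\xi_k). \tag{2.5}$$
They have mean $U$, and $\sigma_p\le2\Lambda A\,(\mathbb E|\phi_1|^p)^{1/p}$ by (2.4).

**Lemma 2.6.** *Consider the adaptive algorithm on $\mathbf X$ with observations (2.5). Let $\beta_{t+1}\ge1$ and $K(t)\le k\le K(t+1)$. Let $\mathscr E$ be an event of positive probability, determined by $(\phi_j,\xi_j)_{j\le k}$ and $Y_0,\ldots,Y_t$. Suppose that on $\mathscr E$ we have $\phi_1=\cdots=\phi_{k-1}=0$ and $\phi_k=1$, and that $Y_t\xi_k$ consists of $l$ letters of $\Gamma^*$. Then the conditional probability, given $\mathscr E$, that $(Y_n\xi_k)_{n\ge t}$ ever departs from the greedy rule is at most*
$$\mathbb E\min\Big\{1,\ 8b\Lambda\sum_{j\ge1}\Lambda^{-l-\ell_{j-1}}\Big(\frac{K(t+j)}A+\pi\big(K(t+j)-k\big)\Big)\Big\}. \tag{2.6}$$

**Proof.** Let $Z$ start from $Y_t$ at time $t$ and use the same instructions as $Y$, accepting exactly when $G(\cdot\,\xi_k)$ increases. Then $Z\xi_k$ is a greedy walk.

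Condition on $(\phi_j,\xi_j)_{j\le k}$, on $Y_0,\ldots,Y_t$, and on all instructions after time $t$. This determines $Z$ and its proposals. Since $K(t)\le k$, it does not change the law of the later observations or of $(E_n)_{n>t}$.

Let $n=t+j$ and $x=Z_{n-1}$, and suppose that $Z$ receives a proposal $y\ne x$. On $\mathscr E$,
$$S_{K(n)}(y)-S_{K(n)}(x)-\frac{E_n}{\beta_n}=-\frac A{K(n)}\big(G(y\xi_k)-G(x\xi_k)\big)+D_n .$$
Here $D_n$ collects $U(y)-U(x)$, the term $-E_n/\beta_n$, and the errors of the observations $k+1,\ldots,K(n)$. By (2.4), the conditional mean of $|D_n|$ is at most
$$2+8\Lambda\pi A\,\frac{K(n)-k}{K(n)} .$$
By (2.2), rule (1.1) and the greedy rule agree on this proposal unless $|D_n|\ge A\Lambda^{|x|}/(bK(n))$. Apply Markov's inequality, sum over $j$, and average over the conditioning. $\square$

**Proof of the Main Theorem.** (1) For the alphabets of Lemma 2.4,
$$\gamma^*\ge\frac1p\left(\frac1{\kappa'(1-3w)}+\frac1{w\log(1/\theta)}\right)^{-1}.$$
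Choose $\kappa'$ close to $\kappa$, then $w$ small, and then $\theta$ small, so that $\gamma^*>\gamma$. Take $\pi=1/2$ and any $A>0$. A small $A$ makes $\sigma_p$ as small as required.

Let $t$ be large and $k=K(t)$. Let $\mathscr E$ be the event that $\phi_1=\cdots=\phi_{k-1}=0$, that $\phi_k=1$, and that $Y_t\xi_k$ consists of $t$ letters of $\Gamma^*$. Given the observations, any prescribed letter is appended with positive probability at each step. So $\mathbb P(\mathscr E)>0$.

Choose $\gamma<\gamma'<\gamma^*$, so that $K(n)=O(e^{\gamma'n})$. With $l=t$, the bound (2.6) is at most
$$\mathbb E\min\Big\{1,\ C\,(e^{\gamma'}/\Lambda)^t\sum_{j\ge1}e^{\gamma'j}\Lambda^{-\ell_{j-1}}\Big\},$$
where $C$ does not depend on $t$. The series is almost surely finite by (2.3), and $\log\Lambda=\bar\tau\gamma^*>\gamma'$. So the bound tends to $0$ as $t\to\infty$. For large $t$, the chain therefore follows the greedy rule for ever with positive probability. Almost surely on that event, $|Y_n|\to\infty$ and $U(Y_n)\to1=\sup U$.

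(2) Use a cyclic alphabet and $w=1/6$, so that $q_0(x,x)\ge1/(2b)$. Put $A=\pi^{-2}$, where $\pi$ will be small. Let $k_*$ be the first index with $\phi_{k_*}\ne0$. As $\pi\to0$, the variable $\pi k_*$ converges in law to a standard exponential, and $\mathbb P\{\phi_{k_*}=1\}\to1$. Choose $M$ such that, for all small $\pi$,
$$\mathbb P\{\phi_{k_*}=1,\ 1/M\le\pi k_*\le M\}\ge1-\varepsilon/3 .$$

For an integer $k$ with $1/M\le\pi k\le M$, define $t$ by $K(t)<k\le K(t+1)$. As $\pi\to0$ we have $t\to\infty$, uniformly in such $k$. Given $k_*=k$ and $\phi_k=1$, the first $t$ steps are those of the exact algorithm. By Lemma 2.5, $Y_t=o$ with conditional probability at least $1-\varepsilon/3$ when $\pi$ is small.

Apply Lemma 2.6 to $\mathscr E=\{k_*=k,\ \phi_k=1,\ Y_t=o\}$, with $l=0$. For any $\delta>0$ and all small $\pi$, the hypothesis on $K$ gives $K(t+j)\le ke^{\delta j}$ for all $j\ge1$. So (2.6) is at most
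$$\mathbb E\min\Big\{1,\ 8b\Lambda M\sum_{j\ge1}\Lambda^{-\ell_{j-1}}\big(\pi e^{\delta j}+e^{\delta j}-1\big)\Big\}.$$
By (2.3) and dominated convergence, this tends to $0$ as $\delta,\pi\to0$. Choose $\delta$ and then $\pi$ to make it less than $\varepsilon/3$. With probability at least $1-\varepsilon$, the process $Y_n\xi_{k_*}$ is then a greedy walk started from $o$ at time $t$, and $U(Y_n)\to\sup U$.

(3) Since $K$ is superpolynomial and $\beta_n=O(\log n)$,
$$C_u:=\sum_n\beta_nK(n)^{-u}<\infty\quad\text{for every }u>0 .$$
In particular (1.5) holds. By Lemma 2.3 with $J=0$, it suffices to prove $d^k(t)\to0$, with the stated uniformity, for each fixed $k$.

Choose $\kappa_1>\kappa$, $u\in(0,1)$ and $s\ge2$ such that
$$\kappa_1/p<(1-u)\gamma,\qquad\kappa+3/s<\kappa_1 .$$
Let $K(t)\ge k$. Write $\omega$ for the observations and $Q_\omega$ for the conditional law of $Y_t^k$. We remove the states where $Q_\omega$ has a large density, in the spirit of the approximate max-information of Dwork et al. (2015). The set
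$$F_\omega=\{x:Q_\omega(x)>e^{\kappa_1t}\mu_0(x)\}$$
has $\mu_0(F_\omega)\le e^{-\kappa_1t}$. Lemma 2.1, applied with $\omega$ fixed, gives
$$Q_\omega(F_\omega)\le3\Big(e^{(\kappa+3/s-\kappa_1)t}/\mu_0(x_0)\Big)^{1/s}. \tag{2.7}$$

After time $t$ the energy of $Y^k$ is $U+\Xi/K(n)$, where $\Xi=\zeta_1+\cdots+\zeta_k$. Let $D_\omega(x)$ be the distance between $P_{t,x}$ and the law, given $\omega$, of this chain started from $x$ at time $t$. Apply the first bound of Lemma 2.2 with the exact algorithm as the first chain. The law of that chain does not depend on $\omega$, so Minkowski's inequality gives, for every $x$,
$$\big(\mathbb ED_\omega(x)^p\big)^{1/p}\le2k\sigma_p\sum_{n>t}\frac{\beta_n}{K(n)}\le2k\sigma_pC_uK(t)^{u-1}.$$
By Hölder's inequality,
$$\mathbb E\sum_{x\notin F_\omega}Q_\omega(x)D_\omega(x)\le\Big(e^{\kappa_1t}\sum_x\mu_0(x)\,\mathbb ED_\omega(x)^p\Big)^{1/p}\le2k\sigma_pC_u\,e^{\kappa_1t/p}K(t)^{u-1}. \tag{2.8}$$

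Now $d^k(t)$ is at most the sum of the right sides of (2.7) and (2.8). This sum tends to $0$ along any sequence on which $t^{-1}\log K(t)\to\gamma$. The Markov property of the exact algorithm and the triangle inequality give $d^k(t')\le2d^k(t)$ for $t'\ge t$. Hence $d^k(t)\to0$. All the bounds depend on the problem only through $\sigma_p$ and $\mu_0(x_0)$. $\square$

## 3. Proofs of Theorems 1.1 and 1.2

**Proof of Theorem 1.1.** (1) The second alternative of (1.5) holds with $h=1/B$. Fix $k$ with $\varepsilon_k\le\varepsilon/3$ in Lemma 2.3, and put $\Xi=\zeta_1+\cdots+\zeta_k$. Since $\mathbb E\max_x\Xi(x)^2\le kB^2N$, we have $\max_x|\Xi(x)|\le M_1\sqrt N$ with probability at least $1-\varepsilon/3$. Here and below, constants depend neither on $N$ nor on the problem. Fix observations satisfying this bound. It remains to treat $Y^k$, which we do by the usual $L^2$ argument (cf. Holley and Stroock, 1988).

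Choose $0<\alpha<\delta/2$ with $\vartheta=(m+2\alpha)/c<1$. Let $K(n)\ge M\sqrt N$ with $M$ large; this also forces $n$ to be large. For $\lfloor n/2\rfloor\le j\le n$, the energy of $Y^k$ is $V_j=U+\Xi/K(j)$, and $|V_j-U|\le\alpha$ everywhere. Let $\hat\mu_j$ be the probability proportional to $\mu_0e^{-\beta_jV_j}$.

Replacing $U$ by $V_j$ changes the ratio in (1.4) by a factor of at most $e^{2\alpha\beta_j}$. So the $j$th transition matrix has gap at least $g=B^{-1}(n+1)^{-\vartheta}$. Its spectrum is bounded below by $-1+2/B$. It therefore contracts centred functions in $L^2(\hat\mu_j)$ by the factor $1-g$.

For $\lfloor n/2\rfloor<j\le n$ we also have $|\beta_jV_j-\beta_{j-1}V_{j-1}|=O(n^{-1}\log n)$ everywhere. Hence $\hat\mu_{j-1}\le e^\Delta\hat\mu_j$, with $\Delta=O(n^{-1}\log n)$.

Let $Q_j$ be the conditional law of $Y_j^k$, and let $\chi_j=\sum_xQ_j(x)^2/\hat\mu_j(x)-1$. For large $n$ we have $\Delta\le g$, and so
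$$\chi_j\le(1-g)^2\big(e^\Delta(1+\chi_{j-1})-1\big)\le(1-g)\chi_{j-1}+2\Delta .$$
The initial value satisfies $\chi_{\lfloor n/2\rfloor}\le N^Be^{(1+2\alpha)\beta_n}$. This is at most a fixed power of $n$, because $N\le K(n)^2$. Thus
$$\chi_n\le(1-g)^{n/2}\chi_{\lfloor n/2\rfloor}+2\Delta/g\to0$$
uniformly as $n\to\infty$. Finally,
$$Q_n\{U>\min U+\delta\}\le Be^{-(\delta-2\alpha)\beta_n}+\sqrt{\chi_n},$$
which is at most $\varepsilon/3$ when $M$ is large.

(2) Take the example of part (2) of the Main Theorem with $p=2$, $b=4$, $\Lambda=2$, and $\varepsilon/4$ in place of $\varepsilon$. This fixes $A$ and $\pi$. Restrict it to $\mathbf X_L$, where $L$ is the largest integer with $(4^{L+1}-1)/3\le N$. Then $2^L\le\sqrt N\le2^{L+2}$. For large $N$,
$$q_0(x,x)\ge\tfrac18,\qquad\mu_0(x)\ge\tfrac12\,8^{-L}\ge N^{-2},\qquad\mu_0(o)\ge\tfrac12,\qquad\lambda_\beta\ge\tfrac1{36}.$$
Also $\sigma_2\le\sigma$ for a constant $\sigma$ independent of $L$. So the problem lies in $\mathscr C(N,B,0)$ if $B$ is a large enough constant.

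Run the chains on $\mathbf X$ and on $\mathbf X_L$ with the same observations, instructions and exponential variables. They agree up to the time $n_L$ just before the first chain reaches length $L+1$. Let $x^*$ be the word for which $x^*\xi_{k_*}$ consists of $L$ copies of the top letter.

Consider the event, of probability at least $1-\varepsilon/4$, found in the proof of part (2) of the Main Theorem. On it the first chain is greedy from a bounded time on. Hence, for large $L$, we have $Y_{n_L}=x^*$, $n_L\ge L$ and $K(n_L)\ge k_*$. By (2.3), $n_L\le2\bar\tau L$ outside a further event of probability at most $\varepsilon/4$.

We show that the second chain stays at $x^*$. In $\mathbf X_L$ this word has four neighbours $y\ne x^*$. They are determined by $\xi_{k_*}$, and so are independent of the observations after $k_*$. The maximal inequality for i.i.d. integrable variables $X_j$ states that
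$$\mathbb P\Big\{\sup_i\Big|\frac1i\sum_{j\le i}X_j\Big|>v\Big\}\le\frac{\mathbb E|X_1|}{v}.$$
Take $v=32\sigma/\varepsilon$. Outside an event of probability at most $\varepsilon/4$, we then have, for all four $y$ and all $i>k_*$,
$$\Big|\frac1i\sum_{k_*<j\le i}\big(\zeta_j(y)-\zeta_j(x^*)\big)\Big|\le v .$$
The word $x^*$ maximizes $G(\cdot\,\xi_{k_*})$ on $\mathbf X_L$. So (2.2) gives, for $n>n_L$,
$$S_{K(n)}(y)-S_{K(n)}(x^*)\ge\frac{A\,2^L}{4K(n)}-1-v .$$
For a large constant $B$, the right side is at least $2c$ whenever $K(n)\le\sqrt N/B$.

For large $L$ we have $E_n<2\log n$ for all $n\ge L$, outside an event of probability at most $\varepsilon/4$. Rule (1.1) then rejects every move away from $x^*$ as long as $K(n)\le\sqrt N/B$. Enlarge $B$ so that $2\bar\tau L\le B\log N$. Since $U(x^*)=\max U\ge1/2$ and $\min U=0$, the proof is complete. $\square$

**Proof of Theorem 1.2.** Fix $k$. For all large $n$ we have $J(n)\ge k$, and hence $V_n^k=U$. Thus $d^k(t)=0$ for all large $t$, and Lemma 2.3 gives $\limsup_td(t)\le2\varepsilon_k$. Let $k\to\infty$. $\square$

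## 4. Unsolved problems

The Main Theorem leaves open the boundary case $\gamma=\kappa/p$. For superpolynomial $K$ this is the only undecided case, and it would be interesting to know the second-order term of the critical value of $\log K(n)$. We also do not know how far the assumption of superpolynomial growth in part (3) can be weakened.

Our examples use rare observations with very negative values. They say nothing about nonnegative losses, such as the clustering loss that motivated Gong et al. (2001). The critical sample size for such losses on denumerable spaces remains to be found.

Finally, for $K(n)=n^2$ our proof of Theorem 1.2 uses the lower bound on $q_0(x,x)$. We do not know whether that bound is necessary.
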